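# Exact dual functions with memory for nondegenerate bang-bang controls in free endpoint problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider free endpoint problems with analytic control-affine dynamics and a strict bang-bang extremal whose simultaneously switching control fields commute. This covers multiple switches in semilinear systems and simple switches in general. We ask whether optimality can be certified by a smooth solution of Klötzler's dual problem. In the original variables, a piecewise $C^2$ certificate exists only if the Hessian of the switching points problem dominates the slopes of the switching function.

We then add the integrals of the controls, with their trivial bounds, to the state. They are restarted on a fixed, sufficiently fine grid avoiding the switching points. If the Hessian is positive definite and the minimizer is unique, a certificate exists which is analytic on every cell. For polynomial data on a box, the resulting sum-of-squares bounds converge exponentially, and finitely if the flows are polynomial. Without the added states, and under a controllability condition, the error at degree $d$ is at least of order $d^{-12}$.

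**Keywords:** bang-bang control, duality, Hamilton-Jacobi inequality, multiple switches, moment-SOS hierarchy, convergence rate.

## 1. Introduction

In the duality method of Klötzler (1979), optimality is proved by exhibiting a solution $S$ of the Hamilton-Jacobi inequality which is tight along the given trajectory. Felgenhauer (2005) applied the method to bang-bang controls with multiple switches in semilinear systems, using functions $S$ which are quadratic in the state and may jump in time. Her conditions imply that the cost $\phi$, as a function of the switching points, has a positive definite Hessian. The latter property is itself sufficient for strong local optimality, see Agrachev, Stefani and Zezza (2002) for simple and Poggiolini and Spadini (2011) for double switches.

We ask the converse question. *If $\nabla^2\phi\succ0$, is there a smooth dual function proving optimality? If not, what information does the dual function lack?*

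Smooth dual functions are known to approach the optimal value (Vinter, 1993). Whether they attain it matters for computation, because the moment-SOS hierarchy of Lasserre, Henrion, Prieur and Trélat (2008) searches for polynomial ones. For discounted problems, Korda, Henrion and Jones (2017) proved the rate $O(1/\log\log d)$ in the degree $d$, and Schlosser, Tacchi and Lazarev (2024) obtained algebraic rates. These results need no second order condition. Berthier, Carpentier, Rudi and Bach (2021) wrote the Hamilton-Jacobi residual as a sum of smooth squares when the value function is smooth and the cost is strongly convex in the control, which excludes our problems. In static optimization, second order conditions give finite convergence (Nie, 2014). We know of no general result giving finite or exponential convergence of the hierarchy at bang-bang solutions.

The problem is introduced in Section 2. Section 3 answers the first question negatively and, for semilinear systems, determines the reach of smooth dual functions up to a borderline case. Sections 4 and 5 contain the main result, Theorem 4.1: it suffices to let $S$ depend on the time each control has spent at its two bounds, and to use the fact that these times are nonnegative. Section 6 shows that this extension turns an at best algebraic rate into an exponential one. The extension is set up without knowing the switching points.

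Integrals of controls have served as variables since Goh (1966). Redundant constraints which produce a smooth dual solution occur in volume computation, see Tacchi, Lasserre and Henrion (2023).

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbf 1=(1,\dots,1)^T$, and $[F,b]=(\nabla_xb)F-(\nabla_xF)b$. The letter $C$ denotes various positive constants.

## 2. The problem. Regularity conditions

Consider the problem

$$
\begin{aligned}
\text{(P)}\qquad&\min\ J(x,u)=k(x(1))\\
\text{s.t.}\quad&\dot x=F_u(t,x):=f(t,x)+B(t,x)u,\qquad x(0)=a,\\
&u(t)\in U=[-1,1]^m,\qquad (t,x(t))\in\mathcal X .
\end{aligned}
$$

The data $f,B,k$ are real analytic on the whole space. The system is *semilinear* if $B=B(t)$. The set $\mathcal X$ is a compact subset of $[0,1]\times X$, where $X=[-\rho,\rho]^n$. It is assumed to contain a tube $\{|x-x^0(t)|\le r\}$, $r>0$, around the trajectory of a reference pair $(x^0,u^0)$. Taking for $\mathcal X$ a thin tube or a large box, one treats local or global optimality. We write $J^0=J(x^0,u^0)$.

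The reference pair is an extremal. With $H=p^TF_u$ and $A=\nabla_xF_{u^0}(t,x^0)$,

$$
\dot p=-A^Tp,\quad p(1)=\nabla k(x^0(1)),\qquad \sigma=B^Tp,\quad u^0=-\operatorname{sign}\sigma .
$$

ASSUMPTION 2.1 (bang-bang regularity) *The components of $\sigma$ vanish only at finitely many points $0<t_1<\dots<t_l<1$.*

ASSUMPTION 2.2 (commuting switches) *If $\sigma_i(t_s)=\sigma_{i'}(t_s)=0$, then $[B_i,B_{i'}]\equiv0$.*

Assumption 2.2 is automatic for semilinear systems and for simple switches. It makes $\dot\sigma_i=p^T(\partial_tB_i+[F_{u^0},B_i])$ continuous at the zeros of $\sigma_i$.

ASSUMPTION 2.3 (strict bang-bang property) *If $\sigma_i(t_s)=0$, then $q_{is}:=2|\dot\sigma_i(t_s)|>0$.*

These three assumptions are in force from now on. We put $t_0=0$, $t_{l+1}=1$.

Suppose that $\mu$ components switch at $t_s$, and number them $1,\dots,\mu$. Let $F^0$ be the vector field before the switch and $F^i$ the field after the first $i$ components have switched. Let $\Gamma^i_{t\to t'}$ be the flow of $F^i$, and $b_i=F^i-F^{i-1}$. For $\tau\in R^\mu$ near $t\mathbf 1$, define

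$$
Y_s(t,x,\tau)=\Gamma^0_{\tau_1\to t}\circ\Gamma^1_{\tau_2\to\tau_1}\circ\dots\circ\Gamma^{\mu-1}_{\tau_\mu\to\tau_{\mu-1}}\circ\Gamma^\mu_{t\to\tau_\mu}(x). \tag{1}
$$

If $x$ was reached by switching at $\tau_1\le\dots\le\tau_\mu\le t$, then $Y_s$ is the state which would have been reached without switching. Formula (1) is analytic regardless of the order of the $\tau_i$. Let $E_s(\cdot,\tau)$ be the inverse of $Y_s(t_s,\cdot,\tau)$.

Let $\phi(\Sigma)$ be the cost obtained by moving the switching points of the individual components from $\Sigma^0$ to $\Sigma$. If simultaneous switches are resolved in the chosen order, $\phi$ is the composition of $k$, the reference flows on the intervals $[t_s,t_{s+1}]$, and the maps $E_s$. Exchanging two neighbors in this order changes the state by $\pm\frac12(\tau_i-\tau_{i'})^2[b_i,b_{i'}]+O(|\Sigma-\Sigma^0|^3)$. By Assumption 2.2, $\phi$ therefore has a second order expansion at $\Sigma^0$. Its gradient is zero, and its Hessian is denoted by $\nabla^2\phi$.

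Now fix a partition $0=\theta_0<\dots<\theta_N=1$ with cells $I_j=[\theta_{j-1},\theta_j]$ of length $h_j\le h$. On $I_j$ we add the state

$$
z(t)=\int_{\theta_{j-1}}^tu(t')\,dt' .
$$

Every admissible trajectory, so extended, remains in

$$
D_j=\{(t,x,z):\ t\in I_j,\ (t,x)\in\mathcal X,\ |z_i|\le t-\theta_{j-1},\ i=1,\dots,m\}.
$$

Write $\mathcal L_u=\partial_t+F_u\cdot\nabla_x+u\cdot\nabla_z$. A family $S=(S_1,\dots,S_N)$ of $C^1$ functions, completed by $S_{N+1}=k$, is a *dual function* if

$$
\begin{aligned}
R_u&:=\mathcal L_uS_j\ge0&&\text{on }D_j,\ \text{for all }u\in U,\\
\psi_j&:=S_{j+1}(\theta_j,x,0)-S_j(\theta_j,x,z)\ge0&&\text{on }D_j\cap\{t=\theta_j\}.
\end{aligned} \tag{2}
$$

It suffices to test the vertices of $U$. Along an admissible pair,

$$
J(x,u)-S_1(0,a,0)=\int_0^1R_u\,dt+\sum_{j=1}^N\psi_j\ \ge\ 0. \tag{3}
$$

We call $S$ *exact* if $S_1(0,a,0)=J^0$, and *memoryless* if it does not depend on $z$.

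## 3. Dual functions without memory

The functions constructed for the Riccati condition in Felgenhauer (2005), Theorem 5.1, are memoryless and satisfy the pointwise inequalities (2) on a tube, up to an additive constant. The next theorem shows how far such functions can go.

THEOREM 3.1 *(a) Suppose that an exact memoryless dual function with $S_j\in C^2$ exists. Then every $t_s$ is a node of the partition, and $\nabla^2\phi\succeq\operatorname{diag}\{q_{is}\}$.*

*(b) Let the system be semilinear and $\nabla^2\phi\succ\operatorname{diag}\{q_{is}\}$. Then, for a suitable partition and a thin tube $\mathcal X$, such a function exists and is quadratic in $x$.*

*Proof.* (a) For any memoryless $S$ with $C^2$ pieces, $\tilde p(t)=\nabla_xS(t,x^0(t))$ satisfies

$$
\dot{\tilde p}+A^T\tilde p=\nabla_xR_{u^0},\qquad \tilde p(\theta_j+0)-\tilde p(\theta_j-0)=\nabla_x\psi_j, \tag{4}
$$

where $\tilde p(1+0):=p(1)$. If $t_s$ is not a node, let the subscripts $\mp$ refer to the controls before and after $t_s$, and put $b=F_+-F_-$. At $(t_s,x^0(t_s))$,

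$$
\mathcal L_-R_+-\mathcal L_+R_-=\tilde p^T\beta,\qquad \beta:=\partial_tb+[F_-,b],\qquad p^T\beta=-\sum_iq_{is}<0. \tag{5}
$$

Now let $S$ be exact. By (3), $R_{u^0}$ and the $\psi_j$ attain their minimum zero along the reference trajectory, so (4) gives $\tilde p=p$. If $t_s$ were not a node, both $R_\pm$ would have an interior minimum at $(t_s,x^0(t_s))$, contradicting (5).

Let $\sigma_i(t_s)=0$ and put $\tilde\sigma_i=B_i^T\nabla_xS$. On either side of $t_s$, the function $R_u(t_s\pm0,\cdot)$ vanishes at $x^0(t_s)$ both for $u=u^0(t_s\pm0)$ and for this control with its $i$-th entry reversed. Both functions are nonnegative, and their difference is $\pm2\tilde\sigma_i$. Hence $\nabla_x\tilde\sigma_i(t_s\pm0,x^0(t_s))=0$.

Shift the switching points by a small vector $\xi$. Then $x-x^0=O(|\xi|)$, so $\tilde\sigma_i(t,x(t))=\sigma_i(t)+o(|\xi|)$ wherever $u_i\ne u_i^0$. Since $R_u\ge\sum_i(u_i-u^0_i)\tilde\sigma_i$, formula (3) yields

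$$
\phi(\Sigma^0+\xi)-J^0\ge\tfrac12\sum q_{is}\xi_{is}^2+o(|\xi|^2).
$$

(b) By formula (52) in Felgenhauer (2005), $\nabla^2\phi-\operatorname{diag}\{q_{is}\}$ is the matrix of the form

$$
\bar x(1)^T\nabla^2k\,\bar x(1)+\int_0^1\bar x^T\nabla_x^2H\,\bar x\,dt .
$$

Here $\dot{\bar x}=A\bar x$, $\bar x(0)=0$, and $\bar x$ jumps by $-\sum_ib_i\xi_{is}$ at $t_s$. Solve $\dot Q+QA+A^TQ+\nabla_x^2H=\gamma I$ backwards from $Q(1)=\nabla^2k-\gamma I$, with

$$
Q(t_s-0)=\tilde Q-\tilde Q\mathbf b(\mathbf b^T\tilde Q\mathbf b)^{-1}\mathbf b^T\tilde Q,\qquad \tilde Q=Q(t_s+0)-\gamma I,\quad \mathbf b=(b_1,\dots,b_\mu).
$$

For $\gamma=0$, the matrices $\mathbf b^T\tilde Q\mathbf b$ are the pivots in the block elimination of the above form. They are positive definite, and remain so for small $\gamma>0$. Thus $Q(t_s-0)\mathbf b=0$, and the jumps of $Q$ are positive definite.

Following Felgenhauer, we postpone each jump to $t_s+\delta$ by continuing the left solution. For small $\delta$ the jumps stay positive definite, and Assumption 2.3 gives $|QB_i|\le C|\sigma_i|$ on $[0,1]$. Put $y=x-x^0(t)$ and $S=J^0+p^Ty+\frac12y^TQy$, with nodes $t_s$ and $t_s+\delta$. Then

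$$
R_u=\tfrac\gamma2|y|^2+O(|y|^3)+\sum_i(\sigma_i+y^TQB_i)(u_i-u_i^0),
$$

and (2) holds for small $|y|$. ∎

EXAMPLE 3.1 Let $\dot x_1=u$, $\dot x_2=(\frac12-t)u$, $a=0$ and $k=x_2-x_1^2/8$. The control switching from $-1$ to $1$ at $t=\frac12$ is extremal, with $q=2$ and $\phi(\tau)=-\frac14+\frac12(\tau-\frac12)^2$. As $\phi''=1<q$, no partition admits an exact memoryless $C^2$ dual function, however thin the tube. With memory, one cell suffices:

$$
S=x_2+\tfrac14\big(t^2+2tz-z^2-2z-1-(x_1-z)^2\big)
$$

has $S(0,0,0)=-\frac14$, $R_u=\frac12(t+z)(1-u)$ and $\psi_1=\frac18(x_1-2z)^2$. The argument based on (5) fails because the redundant constraint $t+z\ge0$ is active before the switch, so that the gradient of $R_-$ need not vanish.

## 4. Dual functions with memory. Local construction

Let $\mathcal A_j$ be the ring of functions analytic near the box $K_j=I_j\times X\times[-h_j,h_j]^m\supset D_j$. Put

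$$
c_i=\tfrac12\big(t-\theta_{j-1}-u_i^0(\theta_{j-1})z_i\big).
$$

For a bang-bang control, $c_i$ is the time spent in the current cell at the value $-u_i^0(\theta_{j-1})$. It is nonnegative on $D_j$.

We say that (P) has *polynomial flows* if the data are polynomial and, for every vertex $u$ of $U$, the flow of $F_u$ is polynomial in the state and both times. An example is a polynomial system in which $\dot x_i$ depends only on $t,u,x_1,\dots,x_{i-1}$, such as a chain of integrators with a polynomial running cost of the state.

THEOREM 4.1 *Let Assumptions 2.1–2.3 hold, let $\nabla^2\phi\succ0$, and let $(x^0,u^0)$ be the only minimizer of (P). Then there is $h_0>0$ with the following property. Every partition with $h\le h_0$ which has no $t_s$ as a node admits an exact dual function with $S_j\in\mathcal A_j$. Moreover, each $R_u$, $u$ a vertex of $U$, and each $\psi_j$ has the form*

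$$
\zeta^TG\zeta+\sum_{i\in M}\kappa_ic_i,\qquad M\subset\{1,\dots,m\}, \tag{6}
$$

*where the vector $\zeta$, the symmetric matrix $G$ and the $\kappa_i$ have entries in $\mathcal A_j$, and $G\succ0$, $\kappa_i>0$ on the respective domain in (2). If (P) has polynomial flows, all these functions can be taken polynomial.*

The proof is completed in Section 5. In the present section we satisfy (2) near the reference trajectory, without using its minimality.

Let $u^s$ be the value of $u^0$ on $(t_s,t_{s+1})$. Let $x^s,p^s$ be the analytic continuations of $x^0,p$ from this interval to a slightly larger one. The first lemma is a version of the Riccati test with jump conditions, cf. Osmolovskii and Lempio (2002).

LEMMA 4.1 *If $\nabla^2\phi\succ0$, there are $\gamma>0$ and analytic functions*

$$
W_s(t,x)=J^0+p^s(t)^Ty+\tfrac12y^TQ_s(t)y,\qquad y=x-x^s(t),\quad s=0,\dots,l,
$$

*with $Q_l(1)=\nabla^2k(x^0(1))$ and $\mathcal L_{u^s}W_s=\gamma|y|^2+O(|y|^3)$, such that for $s\ge1$*

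$$
\Omega_s(x,\tau)=W_s(t_s,x)-W_{s-1}(t_s,Y_s(t_s,x,\tau))
$$

*has value zero, gradient zero and a positive definite Hessian at $(x^0(t_s),t_s\mathbf 1)$.*

*Proof.* On each arc solve $\dot Q+QA+A^TQ+\nabla_x^2H=2\gamma I$ backwards. This gives the expansion of $\mathcal L_{u^s}W_s$. Given $W_s$, put $\varphi(x,\tau)=W_s(t_s,E_s(x,\tau))$. At the reference point, $\nabla_x\varphi=p(t_s)$ and $\partial_{\tau_i}\varphi=-p^Tb_i=0$. Provided that $\varphi_{\tau\tau}\succ0$, the choice

$$
Q_{s-1}(t_s)=\varphi_{xx}-\varphi_{x\tau}\varphi_{\tau\tau}^{-1}\varphi_{\tau x}-\gamma I
$$

makes the Hessian of $\varphi-W_{s-1}(t_s,\cdot)$ positive definite. This function is $\Omega_s$ after a change of variables.

It remains to check the proviso. For $\gamma=0$, backward induction shows that $W_s(t,\cdot)$ is the second order Taylor polynomial of the terminal cost, locally minimized over the later switching points. Hence the matrices $\varphi_{\tau\tau}$ are the successive pivots in the block elimination of $\nabla^2\phi$. They are positive definite, and by continuity remain so for small $\gamma>0$. ∎

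Take $h$ so small that every cell contains at most one switching point and the maps (1) used below are defined near $K_j$. Fix a cell. Let $x^-,p^-,W^-$ belong to the arc containing $\theta_{j-1}$, let $W^+$ belong to the arc containing $\theta_j$, and put $\sigma^-=B(t,x^-)^Tp^-$.

After changing signs and renumbering, $u^0(\theta_{j-1})=-\mathbf 1$, and the components $1,\dots,\mu$ switch at $t_*=t_s\in I_j$. Put $b_i=2B_i$ and $\omega_i=(1+u_i)/2$ for all $i$, so that $\dot c_i=\omega_i$. For $i\le\mu$ put

$$
\tau_i=t-c_i,\qquad \xi_i=\tau_i-t_*,\qquad\text{and let}\quad Y=Y_s(t,x,\tau).
$$

If the cell contains no switch, then $\mu=0$ and $Y=x$. In the coordinates $(t,x,\tau,c_{\mu+1},\dots,c_m)$,

$$
\mathcal L_u=\mathcal L_++\sum_{i\le\mu}(1-\omega_i)\mathcal B_i+\sum_{i>\mu}\omega_i(b_i\cdot\nabla_x+\partial_{c_i}), \tag{7}
$$

where $\mathcal L_+=\partial_t+F^\mu\cdot\nabla_x$ and $\mathcal B_i=\partial_{\tau_i}-b_i\cdot\nabla_x$.

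LEMMA 4.2 *We have $\mathcal L_+Y=F^0(t,Y)$. For $i\le\mu$,*

$$
\mathcal B_iY=-c_i\,(\partial_tb_i+[F^0,b_i])(t,x)+\text{(a quadratic form in }c_1,\dots,c_\mu),
$$

*where the coefficients of the form have entries in $\mathcal A_j$.*

*Proof.* The operator $\mathcal L_+$ annihilates the innermost map in (1), and the outermost one contributes $F^0(t,Y)$.

The derivative $\partial_{\tau_i}Y$ is the vector $b_i$ at time $\tau_i$, transported by the subsequent flows in (1). If $c_i=\dots=c_\mu=0$, the preceding flows are identities, so $\mathcal B_iY=0$ on this set. For $i'<i$ the field $\mathcal B_{i'}$ is tangent to the set, whence $\mathcal B_{i'}\mathcal B_iY=0$ there. The $\mathcal B_i$ commute by Assumption 2.2. So, where $c_1=\dots=c_\mu=0$,

$$
\mathcal B_iY=0,\qquad \partial_{c_{i'}}\mathcal B_iY=-\mathcal B_{i'}\mathcal B_iY=0\quad\text{for all }i'\ne i.
$$

On the same set $Y=x$, and therefore

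$$
\partial_{c_i}\mathcal B_iY=\mathcal L_+\mathcal B_iY=(\nabla_xF^0)\mathcal B_iY+[\mathcal L_+,\mathcal B_i]Y=-(\partial_tb_i+[F^\mu,b_i]).
$$

Finally $[F^\mu,b_i]=[F^0,b_i]$, and Taylor's formula on the convex set $K_j$ gives the claim. ∎

The local dual function undoes the switch and inserts the result into the old quadratic function. With

$$
e=Y-x^-(t),\qquad \bar c=\sum_{i\le\mu}c_i,\qquad P=\sum_{i<i'\le\mu}(\xi_i-\xi_{i'})^2=\sum_{i<i'\le\mu}(c_i-c_{i'})^2,
$$

we set

$$
\hat S_j=W^-(t,Y)+\sum_{i\le\mu}c_i\xi_i^2+\nu\,\bar cP-\epsilon\Big[(t-\theta_{j-1})|e|^2+(2-t)\sum_{i>\mu}c_i\Big]. \tag{8}
$$

Its residuals (2) are denoted by $\hat R_u$ and $\hat\psi_j$. Define

$$
Z^-=\{t\in I_j,\ x=x^-(t),\ c=0\},\qquad Z^+=\{t_*\le t\le\theta_j,\ x=x^0(t),\ \xi=0,\ c_i=0\ (i>\mu)\},
$$

with $Z^+=Z^-$ if $\mu=0$. For small $h$, the set $Z_j=Z^-\cup Z^+$ lies in $D_j$. It consists of the extended reference trajectory, whose end point we call $w_j$, and, if $\mu\ge1$, of the *branch* $Z^-\cap\{t>t_*\}$ on which the switch is omitted. We have $\hat S_j=J^0$ on $Z_j$. The branch has to be included, since an analytic residual vanishing on the old arc vanishes on its continuation.

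For a function $R$ written in the form (6), put $\Pi_R=|\zeta|^2+\sum_{i\in M}c_i$, and let $Z(R)$ be the zero set of $\Pi_R$ in the respective domain in (2). We call $R$ *regular* if $G\succ0$ and $\kappa_i>0$ on $Z(R)$. In that case $R\ge\Pi_R/C$ near $Z(R)$ in this domain.

LEMMA 4.3 *Choose successively $\nu$ large, $h_0$ small, a partition as in Theorem 4.1, and $\epsilon>0$ small. Then $\hat R_u$ is regular for every vertex $u$ and positive on $Z_j\setminus Z(\hat R_u)$, and the union of the sets $Z(\hat R_u)$ is $Z_j$. Further, $\hat\psi_j$ is regular with $Z(\hat\psi_j)=\{w_j\}$.*

*Proof.* Put $W=W^--\epsilon(t-\theta_{j-1})|x-x^-(t)|^2$. By Lemma 4.1 and Taylor's formula, the value of $\partial_tW+\nabla W^TF^0$ at $(t,Y)$ is $e^TG_0e$, where $G_0=\gamma I+O(\epsilon)\succ0$ for $e=0$.

Let $M_0$ and $M_1$ be the sets of those $i\le\mu$ with $\omega_i=0$ and $\omega_i=1$, respectively. By (7),

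$$
\begin{aligned}
\hat R_u={}&e^TG_0e+\sum_{i\in M_1}\xi_i^2+\nu|M_1|P\\
&+\sum_{i\in M_0}\Big[\nabla W^T\mathcal B_iY+2c_i\xi_i+2\nu\bar c(\bar c-\mu c_i)\Big]\\
&+\sum_{i>\mu}\Big[\epsilon c_i+\omega_i\big(\nabla W^T\nabla_xY\,b_i-\epsilon(2-t)\big)\Big].
\end{aligned} \tag{9}
$$

On $Z_j$ we have $\nabla W=p^-(t)$. On $Z^+$, the adjoint equation gives

$$
\nabla W^T\nabla_xY=p(t)^T,\qquad \nabla W^T\partial_{\tau_i}Y=2\sigma_i(t_*)=0. \tag{10}
$$

Consequently,

$$
\begin{aligned}
\hat R_u&=|M_1|(t-t_*)^2+\sum_{i>\mu}\omega_i\big(2\sigma_i^-(t)-\epsilon(2-t)\big)&&\text{on }Z^-,\\
\hat R_u&=\sum_{i\in M_0}2|\sigma_i(t)|+\sum_{i>\mu}\omega_i\big(2\sigma_i(t)-\epsilon(2-t)\big)&&\text{on }Z^+.
\end{aligned} \tag{11}
$$

For small $h_0$ and $i>\mu$, both $\sigma_i$ and $\sigma_i^-$ are positive on $I_j$. Take $\epsilon$ below their minimum.

If $\omega_i=1$ for some $i>\mu$, then $\hat R_u>0$ on $Z_j$. We take $\zeta=1$ and $M=\emptyset$, so that $Z(\hat R_u)=\emptyset$. Otherwise we take $M=M_0\cup\{\mu+1,\dots,m\}$ and $\kappa_i=\epsilon$ for $i>\mu$, and distinguish three cases.

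*Case $M_0=\emptyset$.* Formula (9) is a regular representation with $\zeta=(e,\xi)$, and $Z(\hat R_u)=Z^+$.

*Case $M_0\ne\emptyset$, $M_1=\emptyset$.* Take $\zeta=e$, so that $Z(\hat R_u)=Z^-$. By Lemma 4.2, the second line of (9) is $\sum_{i\le\mu}\kappa_ic_i$, where on $Z^-$

$$
\kappa_i=-2\dot\sigma_i^-(t)+2(t-t_*)=q_{is}+O(h_0)>0 .
$$

*Case $M_0\ne\emptyset$, $M_1\ne\emptyset$.* Put $c'=(c_i)_{i\in M_1}$ and $\zeta=(e,(\xi_i)_{i\in M_1},c')$. Then $Z(\hat R_u)$ is the single point $Z^-\cap Z^+$. Insert Lemma 4.2 into (9) and collect the terms with a factor $c_i$, $i\in M_0$. Their coefficients $\kappa_i$ equal $q_{is}$ at that point.

Apart from $e^TG_0e+\sum_{M_1}\xi_i^2$, there remains a form $c'^TG'c'$. If $c_i=0$ for all $i\in M_0$, then $P\ge|c'|^2$, and $\bar c(\bar c-\mu c_i)\ge0$ for $i\in M_0$. Hence $G'\succeq(\nu-C)I$ at the point. Here $C$ depends only on $p(t_*)$ and the forms in Lemma 4.2, so it suffices to take $\nu>C$.

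In each case, (11) gives positivity on the rest of $Z_j$.

For $j<N$ we have $\hat S_{j+1}(\theta_j,x,0)=W^+(\theta_j,x)$. For $j=N$, $k$ and $W^+(1,\cdot)$ agree to second order. The function $\hat\psi_j-\epsilon(2-\theta_j)\sum_{i>\mu}c_i$ depends only on $\zeta=(x-x^0(\theta_j),\xi)$. By (10) it vanishes with its gradient at $\zeta=0$, so it equals $\zeta^TG\zeta$. At $w_j$ we get $G=\epsilon h_jI$ if $\mu=0$. If $\mu\ge1$, then $G=\frac12\nabla^2\Omega_s+O(h_0)$, because the two cubic terms in (8) have zero Hessian at $c=\xi=0$. ∎

As $\hat R_u$ is affine in $u$, it follows that

$$
\begin{aligned}
&\hat R_u\ge0\ \text{ near }Z_j\text{ in }D_j\text{ for all }u\in U,\ \text{ strictly outside }Z_j;\\
&\hat\psi_j\ge0\ \text{ near }w_j\text{ in }D_j\cap\{t=\theta_j\},\ \text{ strictly except at }w_j.
\end{aligned} \tag{12}
$$

REMARK 4.1 By (3) and (12), $J(x,u)>J^0$ for every $u\ne u^0$ whose extended trajectory is close to the reference one. Indeed, $J\le J^0$ forces this trajectory to stay in $Z_j$ and to end at $w_j$ for every $j$, so that $u=u^0$.

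Closeness of $x$ alone is enough. If $x\to x^0$ uniformly, any weak limit $\bar u$ of the controls satisfies $B(\bar u-u^0)=0$, hence $\sigma^T(\bar u-u^0)=0$ and $\bar u=u^0$. Thus the uniqueness hypothesis of Theorem 4.1 follows from $\nabla^2\phi\succ0$ when $\mathcal X$ is a thin tube.

## 5. Dual functions with memory. Global construction

We first join $\hat S$ to a value function, and then restore analyticity.

LEMMA 5.1 *Under the hypotheses of Theorem 4.1, there are $\Lambda>0$ and a Lipschitz function $V(t,x)$ near $[0,1]\times X$, with $V(1,\cdot)=k$, such that*

$$
\mathcal L_uV\ge-\Lambda\operatorname{dist}(\cdot,\mathcal X)\quad\text{a.e., for all }u\in U. \tag{13}
$$

*Moreover, $V=J^0$ on the reference trajectory, $V>J^0$ on the branches, and $V>\hat S_j$ at all points of $D_j\setminus Z_j$ close to $Z_j$.*

*Proof.* Cut off the data outside a neighborhood of $[0,1]\times X$. For $t\le1$ let

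$$
V(t,x)=\min\Big\{k(x(1))+\Lambda\int_t^1\operatorname{dist}\big((t',x(t')),\mathcal X\big)\,dt'\Big\},
$$

the minimum being taken over all trajectories starting at $(t,x)$. For $t>1$ put $V=k(x)+C(t-1)$ with $C$ large. This function is Lipschitz near $[0,1]\times X$, and dynamic programming gives (13).

Given $\eta>0$, we claim that there are $\Lambda,r>0$ such that all optimal controls from points with $t\in[0,1]$, $|x-x^0(t)|\le r$ are within $\eta$ of $u^0$ in $L_1(t,1)$. Otherwise take a sequence of counterexamples with $\Lambda\to\infty$, $r\to0$, and extend their controls to $[0,1]$ by $u^0$. Comparison with $u^0$ bounds their costs by $J^0+o(1)$. Every weak limit is thus admissible for (P) with cost at most $J^0$, so it is $u^0$. But then

$$
\sum_i\int_0^1|u_i-u_i^0|\,dt=\int_0^1(u^0)^T(u^0-u)\,dt\to0,
$$

a contradiction.

Take $\eta$ small. The optimal trajectories, extended from points of $D_j$ near the reference trajectory, then stay where (12) holds. Integration as in (3) gives $V\ge\hat S_j$ at these points, strictly outside $Z_j$. In particular $V=J^0$ on the reference trajectory. By Remark 4.1, $u^0$ is the only optimal control from $(0,a)$.

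A point of a branch is reached without penalty by a control different from $u^0$. Hence $V>J^0=\hat S_j$ there, and $V>\hat S_j$ nearby. ∎

LEMMA 5.2 *There are $C^\infty$ functions $\Phi_j$ near $D_j$, vanishing near $Z_j$, such that the residuals of $\hat S+\Phi$ satisfy $R_u>0$ on $D_j\setminus Z_j$, and $\psi_j>0$ except at $w_j$.*

*Proof.* We first lower $V$ to $J^0$ on the branch. Consider

$$
\vartheta=\big|\Gamma^0_{t\to\theta_{j-1}}(x)-x^0(\theta_{j-1})\big|+C\sum_{i=1}^mc_i .
$$

Since $\mathcal L_u\Gamma^0_{t\to\theta_{j-1}}=O(\sum_i\omega_i)$, we have $\mathcal L_u\vartheta\ge0$ a.e. near $D_j$ for large $C$. On $D_j$, the function $\vartheta$ vanishes on $Z^-$ and dominates a positive multiple of the distance to $Z^-$. For large $\Lambda'$, the function

$$
V_j=\min\{V,\ J^0+\Lambda'\vartheta\}
$$

therefore satisfies (13), equals $J^0$ on $Z_j$, and exceeds $\hat S_j$ at the other points of $D_j$ near $Z_j$. It equals $V$ for $t=\theta_{j-1}$, $z=0$.

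Put $\bar V_j=V_j-\delta(N+2-j-t)$ with $\delta>0$, and $\bar V_{N+1}=k$. Then

$$
\mathcal L_u\bar V_j\ge\delta/2\ \text{ a.e. near }D_j,\qquad \bar V_{j+1}(\theta_j,x,0)\ge\bar V_j(\theta_j,x,z)+\delta. \tag{14}
$$

Let $d_j(t,x,z)$ be the distance from $(x,z)$ to the section of $Z_j$ at time $t$, continuously extended beyond $I_j$. Choose $r>0$ so small that, for all $j$:

- the inequalities (12) hold within distance $r$ of $Z_j$ and $w_j$, respectively;
- $V_j>\hat S_j$ on $D_j\cap\{0<d_j\le r\}$;
- $V>\hat S_j$ within distance $r$ of the end of the branch.

Then choose $\delta$ so small that $\bar V_j>\hat S_j$ on $D_j\cap\{d_j=r\}$, and that $\bar V_{j+1}(\theta_j,x,0)>\hat S_j(\theta_j,x,z)$ within distance $r$ of the end of the branch. Define

$$
\tilde S_j=\max\{\hat S_j,\bar V_j\}\ \text{ if }d_j\le r,\qquad \tilde S_j=\bar V_j\ \text{ otherwise},\qquad \tilde S_{N+1}=k.
$$

The function $\tilde S_j$ is locally Lipschitz near $D_j$ and equals $\hat S_j$ near $Z_j$. By (12) and (14), $\mathcal L_u\tilde S_j$ has a positive essential lower bound near every point of $D_j\setminus Z_j$.

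At $t=\theta_j$ we have $\tilde S_{j+1}\ge\bar V_{j+1}>\bar V_j$. It remains to compare $\tilde S_{j+1}$ with $\hat S_j$ where $d_j\le r$. Near the end of the branch, $\tilde S_{j+1}>\hat S_j$ by the choice of $\delta$. Within distance $r$ of $w_j$ we have $\tilde S_{j+1}(\theta_j,x,0)\ge\hat S_{j+1}(\theta_j,x,0)$, and (12) applies. So the junction residual of $\tilde S$ is positive except at $w_j$.

Let $\Phi_j$ be a mollification of $\tilde S_j-\hat S_j$. It vanishes on a fixed neighborhood of $Z_j$. On Lipschitz functions, mollification commutes with $\mathcal L_u$ up to an error which tends uniformly to zero. The strict inequalities thus persist on the compact complement of that neighborhood. The junction residual is unchanged near $w_j$ and converges uniformly elsewhere. ∎

The next lemma adapts a device from real algebra, cf. Kuhlmann, Marshall and Schwartz (2005).

LEMMA 5.3 *Let $R$ be regular and positive outside $Z(R)$. Then $G$ and $\kappa_i$ in (6) can be chosen with $G\succ0$, $\kappa_i>0$ on the whole domain. Polynomial entries remain polynomial.*

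*Proof.* For any function $g$, the coefficients

$$
(1-g\Pi_R)G+gR\,I,\qquad (1-g\Pi_R)\kappa_i+gR
$$

represent the same $R$. For $g=1/(\Pi_R+\eta)$ they are $g(\eta G+RI)$ and $g(\eta\kappa_i+R)$. These are positive near $Z(R)$, and for small $\eta>0$ on the compact remainder as well. Now replace $g$ by a uniformly close polynomial. ∎

*Proof of Theorem 4.1.* Let $\Pi_j\in\mathcal A_j$ be the product of the functions $\Pi_{\hat R_u}$ over all vertices $u$. Its zero set in $D_j$ is $Z_j$. Hence $\Phi_j/\Pi_j^2$, defined as zero near $Z_j$, is smooth near $D_j$. Approximate it, together with its first derivatives, uniformly on $D_j$ by polynomials $g_j$, and put

$$
S_j=\hat S_j+\Pi_j^2g_j\in\mathcal A_j .
$$

Below, $o(1)$ refers to this approximation.

By Lemmas 4.3 and 5.2, $\mathcal L_u(\hat S_j+\Phi_j)\ge\Pi_{\hat R_u}/C$ on $D_j$. The residual $R_u$ of $S_j$ differs from this function by $o(1)\Pi_j$, so it is positive outside $Z(\hat R_u)$. Also $R_u=\hat R_u+\chi\Pi_{\hat R_u}$, where $\chi\in\mathcal A_j$ is $o(1)$ on $Z_j$. Adding $\chi I$ to $G$ and $\chi$ to each $\kappa_i$ shows that $R_u$ is regular.

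The functions $\Pi_j(\theta_j,x,z)$ and, for $j<N$, $\Pi_{j+1}(\theta_j,x,0)$ vanish at $w_j$. By Taylor's formula, their squares have the form (6) with the $\zeta$ and $M$ of $\hat\psi_j$. In particular they are $O(\Pi_{\hat\psi_j})$. The same two arguments therefore show that $\psi_j$ is regular and positive except at $w_j$.

Lemma 5.3 now gives (6), and thus (2). The dual function is exact because $S_1(0,a,0)=W_0(0,a)=J^0$.

If the flows are polynomial, so are $Y$, $x^s$ and the transition matrices of the linearized system. By variation of constants, $p^s$ and $Q_s$ are polynomial too. Thus $\hat S_j$, all Taylor remainders used above, and $\Pi_j$ are polynomials. ∎

## 6. Polynomial dual functions. Convergence rates

In this section the data are polynomial and $\mathcal X=[0,1]\times X$. Then $D_j$ is a polytope. Let $\mathcal G_j$ consist of the constant $1$ and the affine functions

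$$
t-\theta_{j-1},\qquad \theta_j-t,\qquad \rho\pm x_i,\qquad t-\theta_{j-1}\pm z_i .
$$

Let $\mathcal C_{j,d}$ be the cone of finite sums of terms $\ell\ell'\chi^2$, where $\ell,\ell'\in\mathcal G_j$ and $\chi$ is a polynomial of degree at most $d$. Define

$$
v_d=\sup\big\{S_1(0,a,0):\ \deg S_j\le d,\ \ R_u\in\mathcal C_{j,d}\text{ for all vertices }u,\ \ \psi_j\in\mathcal C_{j,d}|_{t=\theta_j}\big\}.
$$

This semidefinite program is the hierarchy of Lasserre et al. (2008) for the extended system, with pairwise products of the constraints. It has one inequality per vertex, as in Claeys, Daafouz and Henrion (2016), and a partition, as in Holtorf, Edelman and Rackauckas (2022). The partition is not refined as $d$ grows.

For comparison, let $v_d^0$ be the supremum of $S_1(0,a)$ over *all* memoryless polynomial dual functions of degree at most $d$. No sum-of-squares scheme using such functions can do better.

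THEOREM 6.1 *Let the hypotheses of Theorem 4.1 hold, and fix a partition as in that theorem. Then, for all large $d$,*

$$
0\le J^0-v_d\le C\exp(-d/C).
$$

*If (P) has polynomial flows, then $v_d=J^0$ for all large $d$.*

THEOREM 6.2 *Fix any partition. Suppose that some switching point $t_s$ is not a node, and that the system $\dot y=Ay+B(t,x^0)v$ is controllable on $[0,t_s]$. Then*

$$
J^0-v_d^0\ge d^{-12}/C\qquad\text{for all }d\ge1 .
$$

*Proof of Theorem 6.1.* We use the matrix form of Putinar's theorem due to Scherer and Hol (2006). It states that, if the quadratic module generated by finitely many polynomials is Archimedean, then every symmetric polynomial matrix which is positive definite on the set they define is a finite sum of terms $\ell N^TN$. Here $N$ is a polynomial matrix and $\ell$ is a generator or $1$.

Let $w_i\in[-1,1]$ be the rescaled coordinates of $K_j$. Each $1\pm w_i$ is a positive combination of elements of $\mathcal G_j$, and

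$$
2(1-w_i^2)=(1+w_i)^2(1-w_i)+(1-w_i)^2(1+w_i).
$$

So the Archimedean condition holds. For polynomial flows, apply the theorem to $G$ and $\kappa_i$ in (6). Since $2c_i\in\mathcal G_j$, this gives $v_d=J^0$ for large $d$.

In general, approximate $G-\eta I$ on $K_j$ within $\eta/2$ by a symmetric polynomial matrix $G_1$. For small $\eta$ we have $G_1\succ0$ on the domain in (2), so the theorem applies to $G_1$. The matrix $G-G_1$ is positive definite on $K_j$ and has an analytic Cholesky factor. Treat the $\kappa_i$ likewise. Each residual is then a finite sum of terms $\ell\ell'\chi^2$ with $\chi\in\mathcal A_j$.

We now truncate the factors, as Bach and Rudi (2023) do for static problems. A function analytic near a box has exponentially decaying Chebyshev coefficients. Truncate all $S_j$ and $\chi$ at degree $d$. Each new residual is an element of $\mathcal C_{j,d}$ plus a polynomial of degree at most $2d+C$ which is exponentially small on $K_j$. The absolute values of the Chebyshev coefficients of this polynomial therefore have sum at most $\epsilon_d=C\exp(-d/C)$.

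The remainder is absorbed by a known identity (see Gribling, de Klerk and Vera, 2025). For $T_\alpha=\prod_iT_{\alpha_i}(w_i)$, and with the Chebyshev polynomials $U_{\alpha_i-1}$ of the second kind,

$$
2(1\pm T_\alpha)=(1\pm T_\alpha)^2+\sum_i(1-w_i^2)\,U_{\alpha_i-1}(w_i)^2\prod_{i'<i}T_{\alpha_{i'}}(w_{i'})^2 .
$$

Thus every residual, increased by $\epsilon_d$, lies in the cone of order $2d+C$. Subtracting $\epsilon_d(N+2-j-t)$ from the truncated $S_j$ produces exactly this increase. It follows that $v_{2d+C}\ge J^0-C\epsilon_d$. Finally, $v_d$ is nondecreasing, and $v_d\le J^0$ by (3). ∎

*Proof of Theorem 6.2.* Let $S$ be a memoryless dual function of degree at most $d$. We may assume that $\Delta:=J^0-S_1(0,a)\le1$. Along admissible trajectories $S$ is nondecreasing and ends below $k$, so $|S|\le C$ there, uniformly in $d$.

The linearized system is still controllable on $[0,t']$ for some $t'<t_s$. Admissible variations of $u^0$ span all bounded variations. So there are admissible variations $v^1,\dots,v^n$, supported in $[0,t']$, whose linearized states are independent for $t\ge t'$. Let $x^\lambda$ be the trajectory of $u^0+\sum\lambda_iv^i$, where $\lambda\in[0,\lambda_0]^n$ and $\lambda_0$ is small.

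Divide $[t',1]$ at the nodes and switching points. On each closed piece, the map $(t,\lambda)\mapsto(t,x^\lambda(t))$ is smooth and has an invertible derivative at $\lambda=0$. Its image therefore contains, for every $t$ in the piece, a parallelepiped with vertex $(t,x^0(t))$ whose size and shape are uniformly nondegenerate.

Markov's inequality on this parallelepiped gives $|\partial^\alpha S_j|\le C(Cd^2)^{|\alpha|}$ at the vertex. By Taylor's formula, the derivatives of $S_j$ up to order three are bounded by $\Lambda:=Cd^6$ within distance $d^{-2}$ of the vertex. The second derivatives of the residuals are bounded there by $C\Lambda$.

If a function $g$ is nonnegative and $|\nabla^2g|\le C\Lambda$ on a ball of radius $\eta/\Lambda$, then at its center

$$
|\nabla g|\le\Lambda g/\eta+C\eta. \tag{15}
$$

Let $\eta$ be small. Apply (15) in the variable $x$ to $R_{u^0}$ and $\psi_j$ along the reference trajectory. From (3), (4) and Gronwall's lemma,

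$$
|\tilde p(t_s)-p(t_s)|\le C(\Lambda\Delta/\eta+\eta).
$$

By (3), there is a time in $[t_s,t_s+\eta/\Lambda]$ at which $R_+(t,x^0(t))\le\Lambda\Delta/\eta$. As $t_s$ is not a node, (15) applies there in the variables $(t,x)$. Moving back to $t_s$ changes the gradient by at most $C\eta$. The same holds for $R_-$ on the other side. Thus

$$
|\nabla_{t,x}R_\pm(t_s,x^0(t_s))|\le\Lambda^2\Delta/\eta^2+C\eta .
$$

Inserting these estimates into (5), we obtain $\sum_iq_{is}\le C(\Lambda^2\Delta/\eta^2+\eta)$. A small $\eta$, independent of $d$, gives $\Delta\ge\Lambda^{-2}/C$, which is the claim. ∎

In Example 3.1, with one cell and $\rho=2$, we thus have $v_2=J^0$, whereas $J^0-v_d^0\ge d^{-12}/C$ for every $d$.

*Conclusion:* Smooth dual functions of $(t,x)$ cannot use the terms $q_{is}$ of the second variation. With the integrals of the controls and their bounds, positivity of the full second variation at a unique minimizer is enough, for commuting switches of any multiplicity. We have not estimated $h_0$ or the constants in Theorem 6.1, and the exponent $12$ is not claimed to be sharp. Terminal constraints, singular arcs and non-commuting simultaneous switches are not covered.
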